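# Optimal Recovery of Least Squares Errors from Volumes of Simplices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu$ be a boundedly supported probability measure on an infinite-dimensional separable Hilbert space, and let $n>d\ge1$. We ask how well the exact mean squared volumes of random simplices of dimensions $1,\dots,n$ determine the squared $d$-dimensional least squares error of $\mu$. We show that they determine it within a factor $1+C/(n-d)$, where $C$ is absolute and no separation or regularity of $\mu$ is assumed. In particular, $d+2$ vertices give an absolute constant, although no quotient of two averages over such simplices improves on the factor $d+1$ of volume sampling. For $n\le 2d$ the order $1/(n-d)$ is optimal, even if the joint law of all edge lengths is known. For $n\ge2d$ the optimal relative error is $d^2/n^3$, up to a factor of order $\log^3 n$.

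## 1 Introduction

Throughout, $H$ is a real, separable, infinite-dimensional Hilbert space, and a measure is a Borel probability measure on $H$ with bounded support. The $d$-dimensional least squares (LS) error of $\mu$ is given by
$$e_2^2(\mu,d)=\inf_L\int \operatorname{dist}^2(x,L)\,d\mu(x),$$
where $L$ ranges over the $d$-flats of $H$. For $X=(x_0,\dots,x_m)\in H^{m+1}$, let $\mathrm M_m(X)$ be the $m$-volume of the parallelotope with edges $x_i-x_0$, and put
$$v_m(\mu)=\int \mathrm M_m^2(X)\,d\mu^{m+1}(X).$$

When $d=0$, one such average gives the error exactly: $e_2^2(\mu,0)=v_1(\mu)/2$. For $d\ge1$, Lerman and Whitehouse [LW] compared $e_2^2(\mu,d)$ with averages of squared geometric condition numbers (GCNs) of $(d+1)$-simplices, such as $v_{d+1}(\mu)/\operatorname{diam}(\operatorname{supp}\mu)^{2d}$. Their constants depend on a quantitative $d$-separation of $\mu$. We ask how much of this loss comes from the choice of formula, and how much from information that the simplices lack.

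To make this precise, let $\Delta_{\rm vol}(n,d)$ be the least $\Delta\in[1,\infty]$ such that
$$e_2^2(\nu,d)\le\Delta\cdot e_2^2(\mu,d)\tag{1}$$
whenever $v_m(\mu)=v_m(\nu)$ for $1\le m\le n$. Equivalently, it is the best constant in an approximate identity
$$\Psi(v_1(\mu),\dots,v_n(\mu))\le e_2^2(\mu,d)\le\Delta\cdot\Psi(v_1(\mu),\dots,v_n(\mu))\quad\text{for all }\mu .$$
Indeed, one may take $\Psi$ to be the infimum of $e_2^2(\cdot,d)$ over the measures with the given volumes.

Similarly, let $\Delta_{\rm sh}(n,d)$ be the least $\Delta$ such that (1) holds whenever random $n$-simplices have the same shape, that is, $(\|x_i-x_j\|)_{0\le i,j\le n}$ has the same law under $\mu^{n+1}$ and $\nu^{n+1}$. This constant allows the use of all isometry-invariant GCNs at once. Clearly $\Delta_{\rm sh}\le\Delta_{\rm vol}$.

We prove that for all $n>d\ge1$, with absolute constants $c,C>0$,
$$\frac{c}{n-d}\cdot\frac{d^2}{n^2}\;\le\;\Delta_{\rm sh}(n,d)-1\;\le\;\Delta_{\rm vol}(n,d)-1\;\le\;\frac{C}{n-d}\cdot\min\Big\{1,\frac{d^2\log^3n}{n^2}\Big\}.\tag{2}$$
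Thus simplices with $d+2$ vertices determine the LS error of every measure up to a constant independent of $d$. Each bound in (2) is of the same order when $n\le2d$.

The closest earlier estimate that we know comes from volume sampling. The argument of Deshpande, Rademacher, Vempala and Wang [DRVW] shows that $v_{d+1}/v_d$ determines $e_2^2(\mu,d)$ within a factor $d+1$; a quotient of this kind also underlies [LW, Theorems 7.1 and 9.1]. Guruswami and Sinop [GS] bounded $v_n/v_{n-1}$ from above in terms of $e_2^2(\mu,d)$. We use their inequality, but for $n>d+1$ it has no converse.

Our question is also a moment problem for the covariance spectrum. Anari, Oveis Gharan, Saberi and Srivastava [AOSS] studied the analogous problem for the largest root of a real-rooted polynomial, where the answer depends on the number of roots. Kong and Valiant [KV] recover a spectrum from its moments, with an additive error that scales with the dimension and the largest eigenvalue. Balka, Homa and Csordás [BHC] prove convergence results for a fixed trace-class operator. In (2) the error is relative to the sum of the small eigenvalues, however small that sum is, and it is uniform over all spectra. Testing moments against polynomials, and using Chebyshev nodes as examples, are standard devices found in [AOSS, KV].

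### 1.1 Structure of This Paper

Section 2 fixes notation. Section 3 restates the problem in terms of spectra and shows that $d+1$ vertices give no finite constant. Section 4 shows that $d+1$ is the best factor for a quotient of two averages on $H^{d+2}$. Sections 5 and 6 prove the upper and lower bounds in (2). Section 7 discusses consequences and what remains open.

## 2 Notational Conventions

### 2.1 Comparisons

We write $f\lesssim g$ if $f\le Cg$ for an absolute constant $C$. From now on $d\ge1$. We fix an orthonormal basis $\{\mathbf b_i\}$ of $H$.

### 2.2 Spectra

A *spectrum* is a summable sequence $\lambda_1\ge\lambda_2\ge\dots\ge0$. It is *finite* if it has finitely many nonzero entries. We denote its elementary symmetric functions by $E_m(\lambda)$ and put
$$T_d(\lambda)=\sum_{i>d}\lambda_i,\qquad N_\lambda(t)=\#\{i:\lambda_i>t\},\qquad S_\lambda(t)=\sum_i(\lambda_i-t)_+,$$
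$$f_\lambda(z)=\prod_i(1+\lambda_iz)=\sum_mE_m(\lambda)z^m .$$
We note that $T_d(\lambda)=\int_0^\infty(N_\lambda-d)_+\,dt$, and that for $t>0$
$$\sum_{i\le d}\lambda_i\le S_\lambda(t)+d\cdot t,\quad\text{with equality if }d=N_\lambda(t).\tag{3}$$

We write $\lambda\sim_n\lambda'$ if $E_m(\lambda)=E_m(\lambda')$ for $m\le n$. By Newton's identities, this means that $\sum\psi(\lambda_i)=\sum\psi(\lambda_i')$ for every polynomial $\psi$ of degree at most $n$ with $\psi(0)=0$.

## 3 Measures and Their Spectra

The spectrum of $\mu$ is the sequence of eigenvalues of its covariance operator.

**Proposition 3.1.** *If $\mu$ has spectrum $\lambda$, then*
$$e_2^2(\mu,d)=T_d(\lambda)\quad\text{and}\quad v_m(\mu)=(m+1)!\,E_m(\lambda).$$
*The number $\Delta_{\rm vol}(n,d)$ is the least $\Delta\ge1$ such that $T_d(\lambda')\le\Delta\, T_d(\lambda)$ whenever $\lambda\sim_n\lambda'$. Moreover,*
$$\Delta_{\rm vol}(n+1,d)\le\Delta_{\rm sh}(n,d)\quad\text{and}\quad\Delta_{\rm sh}(d,d)=\infty .$$

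*Proof.* The first identity is [LW, Proposition 3.1]. In finite dimensions the second is [PWZ, Theorem 3.1]. It extends to $H$ by projecting onto initial segments of an eigenbasis and using monotone convergence.

A nonzero spectrum $\lambda$ with sum $a$ is the spectrum of
$$\mu_\lambda=\sum_i\frac{\lambda_i}{2a}\big(\delta_{\sqrt a\,\mathbf b_i}+\delta_{-\sqrt a\,\mathbf b_i}\big).$$
This gives the description of $\Delta_{\rm vol}$.

The distances between $n+1$ samples from $\mu_\lambda$ depend only on $a$, on independent signs, and on the partition of the samples according to the index $i$. The probability that the index is constant on each block $B$ of a given partition is $\prod_B\sum_i(\lambda_i/a)^{|B|}$. By Möbius inversion, the law of the distances depends only on the first $n+1$ power sums of $\lambda$. Hence $\Delta_{\rm vol}(n+1,d)\le\Delta_{\rm sh}(n,d)$.

Finally, let $p_1,\dots,p_{d+1}$ be distinct positive numbers with sum 1. A small change of suitable sign in the constant term of $x\prod(x-p_i)$ produces $d+2$ positive roots $p_i'$ with $p'\sim_{d+1}p$. As above, $\sum p_i\delta_{\mathbf b_i}$ and $\sum p'_i\delta_{\mathbf b_i}$ have random $d$-simplices of the same shape. Only the first measure is supported on a $d$-flat. $\square$

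We will also use the known inequalities ([GS, Lemma 3.1] and [DRVW])
$$(m-d)E_m\le T_d\,E_{m-1}\quad(m>d),\qquad\qquad T_d\,E_d\le(d+1)E_{d+1}.\tag{4}$$
The first holds because any $m$ indices include at least $m-d$ that exceed $d$. The second holds because the entries outside any $d$ indices sum to at least $T_d$.

## 4 Quotients of Averages on $H^{d+2}$

By (4), the quotient $Q=v_{d+1}/((d+2)v_d)$ satisfies
$$Q(\mu)\le e_2^2(\mu,d)\le K\cdot Q(\mu)\tag{5}$$
with $K=d+1$ whenever $v_d(\mu)>0$. No other GCN, normalized by any other average, does better.

**Proposition 4.1.** *Let $a,b:H^{d+2}\to\mathbb R$. Suppose that $Q(\mu)=\int a\,d\mu^{d+2}\big/\int b\,d\mu^{d+2}$ is defined and satisfies (5) for every finitely supported $\mu$ with $e_2(\mu,d)>0$. Then $K\ge d+1$.*

*Proof.* Take $\mu=p_0\delta_0+\sum_{i=1}^{d+1}p_i\delta_{\mathbf b_i}$, where $p_0=1-\sum_{i\ge1}p_i$. The two integrals are polynomials $A$ and $B$ of degree at most $d+2$ in $p=(p_1,\dots,p_{d+1})$. The squared LS error is the least eigenvalue $\tau(p)$ of $\operatorname{diag}(p)-pp^{\mathsf T}$.

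Since $|A|\le\tau|B|$, the polynomial $A$ vanishes on the boundary of the simplex of weights. After dividing $a$ and $b$ by a constant, we therefore have $A=p_0p_1\cdots p_{d+1}$ and $A\le\tau B\le KA$. These inequalities persist when $B$ is symmetrized in $p_1,\dots,p_{d+1}$.

Put $p=\epsilon y$ and let $\epsilon\to0$. Then $B$ has no terms of degree below $d$, and its homogeneous part $B_d$ of degree $d$ satisfies
$$\prod_i y_i\le B_d(y)\min_i y_i\le K\prod_i y_i\qquad(y_i>0).$$
Sending one variable to infinity shows that $B_d$ has degree at most one in each variable. Hence $B_d=\alpha E_d$, and
$$1\le\alpha\,\min_i y_i\,\sum_i y_i^{-1}\le K.$$
The factor multiplying $\alpha$ takes every value in $(1,d+1]$, so $K\ge d+1$. $\square$

## 5 Upper Bounds on $\Delta_{\rm vol}(n,d)$

### 5.1 The Main Theorems for Upper Bounds

**Theorem 5.1.** *If $n>d\ge1$, then $\Delta_{\rm vol}(n,d)-1\lesssim1/(n-d)$.*

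**Theorem 5.2.** *If $d\ge1$ and $n\ge2d$, then $\Delta_{\rm vol}(n,d)-1\lesssim d^2n^{-3}\log^3n$.*

In both proofs we fix $\lambda\sim_n\lambda'$, write $T=T_d(\lambda)$ and $T'=T_d(\lambda')$, and assume $T<T'$. Then $T>0$, because $T_d$ vanishes exactly when $E_{d+1}$ does.

Both proofs use the following standard consequence of Jackson's kernels (cf. [DL]).

**Lemma 5.1.** *For integers $m\ge1$, $q\ge2$ and for $u_0\in(0,1)$, there is a polynomial $P_0$ of degree at most $qm$ such that on $[0,1]$ we have $0\le P_0\le1$ and*
$$\big|P_0(u)-\mathbf 1_{[0,u_0]}(u)\big|\le\left(\frac{5\sqrt{\max(u,u_0)}}{m\,|u-u_0|}\right)^{2q-1}.\tag{6}$$

*Proof.* Write $u=\sin^2(\theta/2)$ and $u_0=\sin^2(\theta_0/2)$ with $\theta,\theta_0\in[0,\pi]$. Let
$$\mathcal J(w)=\Big(\frac{\sin(mw/2)}{\sin(w/2)}\Big)^{2q},\qquad P_0(u)=\int_{-\theta_0}^{\theta_0}\mathcal J(\theta-w)\,dw\Big/\int_{-\pi}^{\pi}\mathcal J .$$
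This is an even trigonometric polynomial in $\theta$, and hence a polynomial in $u$, of degree at most $qm$.

The range $|w|\le\pi/m$ contributes at least $4(2m/\pi)^{2q-1}$ to $\int\mathcal J$. The range $\delta\le|w|\le\pi$ contributes at most $4(\pi/\delta)^{2q-1}$. So the left side of (6) is at most $(5/(m|\theta-\theta_0|))^{2q-1}$. It remains to note that
$$|u-u_0|=\Big|\sin\tfrac{\theta-\theta_0}2\,\sin\tfrac{\theta+\theta_0}2\Big|\le|\theta-\theta_0|\sqrt{\max(u,u_0)}.\qquad\square$$

### 5.2 Proof of Theorem 5.1

The difficulty is that the $d$ largest eigenvalues are unrestricted, while only $n-d$ further moments are available. We first show that $f_\lambda(1/x)/f_{\lambda'}(1/x)$ is exponentially close to 1 on a half-plane. This allows us to test $N_\lambda-N_{\lambda'}$ against bounded rational functions. Their admissible degree grows in proportion to the number $\kappa$ of leading eigenvalues that interfere with the tail. The gain in resolution cancels the loss caused by these eigenvalues, so $d$ drops out.

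#### 5.2.1 Preliminary Notation and a Reduction

Put
$$k=n-d,\qquad K=T'/T,\qquad h=k\log(eK).$$
We may assume that $h$ exceeds a large absolute constant. Otherwise $k$ and $K$ are bounded and there is nothing to prove. We will show that
$$1-\frac1K\lesssim\min\Big\{\frac1k,\frac{\log h}h\Big\}.\tag{7}$$
If $K\ge2$, the second bound forces $h\lesssim1$. Thus $K\lesssim1$ in all cases, and the first bound gives $K-1\lesssim1/k$, which is the theorem.

Let $s=\lambda'_{d+1}\in(0,T']$ and define
$$r_0=\frac{10T'}h,\quad r=\max(s,r_0),\quad\rho=\log\frac r{r_0},\quad\kappa=\sum_{i\le d}\frac r{\lambda_i'+r},\quad D=\frac h4+k\rho+\frac\kappa2 .$$
Note that $0\le\rho\le\log h$. We use the variable $u(t)=t/(t+2r)$.

#### 5.2.2 Approximate Orthogonality

**Lemma 5.2.** *If $P$ is a polynomial of degree at most $D/6$, with $P(1)=0$ and $|P|\le1$ on $[0,1]$, then*
$$\Big|\int_0^\infty P(u(t))\,\big(N_\lambda(t)-N_{\lambda'}(t)\big)\,dt\Big|\le2re^{-D/2}.$$

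*Proof.* We first show that
$$\left|\frac{f_\lambda(1/x)}{f_{\lambda'}(1/x)}-1\right|\le e^{-D}\qquad(\operatorname{Re}x\ge r).\tag{8}$$
For $m\le n$, write $E_m$ for the common value of $E_m(\lambda)$ and $E_m(\lambda')$. Applying (4) to $\lambda$ gives
$$E_n\le E_{n-1}\,T/k\qquad\text{and}\qquad E_n\le E_d\,T^k/k!\le E_d\,(eT/k)^k.$$
By Newton's inequalities, both sequences of symmetric functions are log-concave. Hence $E_{n+j}(\lambda)$ and $E_{n+j}(\lambda')$ both lie in $[0,E_n(T/k)^j]$. Moreover,
$$\frac T{kr}=e^{-\rho}\,\frac{\log(eK)}{10K}\le\frac{e^{-\rho}}{5\sqrt K}.$$
Summing a geometric series and using $e/5\le e^{-1/2}$, we get
$$|f_\lambda(1/x)-f_{\lambda'}(1/x)|\le E_n|x|^{-n}\le E_d|x|^{-d}\Big(\frac{eT}{kr}\Big)^k\le E_d|x|^{-d}e^{-k\rho-h/2}.$$
On the other hand $E_d\le(r/2)^df_{\lambda'}(2/r)$, so that
$$\frac{E_d|x|^{-d}}{|f_{\lambda'}(1/x)|}\le\prod_{i\le d}\frac{\lambda_i'+r/2}{|\lambda_i'+x|}\;\prod_{i>d}\frac{1+2\lambda_i'/r}{|1+\lambda_i'/x|}\le e^{-\kappa/2+2T'/r}\le e^{-\kappa/2+h/5}.$$
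The last two displays give (8).

Next, let $\xi=N_\lambda-N_{\lambda'}$ and $\phi(x)=\int_0^\infty\xi(t)(t+x)^{-1}dt$. Then $\phi$ is the logarithm of the quotient in (8) that vanishes at infinity. Hence $|\phi|\le2e^{-D}$ for $\operatorname{Re}x\ge r$. Cauchy's estimates on the disc $|x-2r|\le r$ give
$$\Big|\int_0^\infty(1-u(t))^j\,\xi(t)\,dt\Big|=(2r)^j\frac{|\phi^{(j-1)}(2r)|}{(j-1)!}\le2^{j+1}re^{-D}\qquad(j\ge1).$$

Write $P(1-v)=\sum_{j=1}^Ma_jv^j$ with $M\le D/6$. Bernstein's growth estimate gives $|P(1-v)|\le(2|2v-1|+1)^M$ for complex $v$. On $|v|=4$ this is at most $19^M\le e^{D/2}$. Therefore $|a_j|\le4^{-j}e^{D/2}$, and summing over $j$ proves the lemma. $\square$

#### 5.2.3 Testing Against a Cutoff

Let $q=2+\lceil\rho\rceil$ and $m=\lfloor D/(15q)\rfloor$. Since $h\ge k$ and $\rho\le\log h$,
$$\frac qD\le\frac{3+\rho}{h/4+k\rho}\lesssim\min\Big\{\frac1k,\frac{\log h}h\Big\}.$$
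As $h$ is large, we have $m\ge100$ and $D\le30qm$. To prove (7) it is therefore enough to show that
$$T'-T\lesssim T'/m+r_0.\tag{9}$$

Take $P_0$ from Lemma 5.1, with $u_0\in(0,1/2]$ to be chosen. Set
$$P(u)=P_0(u)(1-u^m)^3,\qquad\chi(t)=P(u(t)).$$
Then $\deg P\le(q+3)m\le D/6$, $0\le\chi\le1$, and $\chi$ is integrable. We have
$$\int_0^\infty\chi\,(N_\lambda-d)\,dt\le T\qquad\text{and}\qquad\int_0^\infty\chi\,(N_{\lambda'}-d)\,dt=T'-I_1-I_2,$$
where
$$I_1=\sum_{i>d}\int_0^{\lambda_i'}(1-\chi)\,dt,\qquad I_2=\int_s^\infty\chi(t)\cdot\#\{i\le d:\lambda_i'\le t\}\,dt .$$
Lemma 5.2 now gives
$$T'-T\le I_1+I_2+2re^{-D/2}.$$
The last term is at most $2r_0he^{-h/8}\lesssim r_0$.

Let $u_s=u(s)\le1/3$. We use $dt=2r(1-u)^{-2}du$, $t\ge2ru$, and
$$\#\{i\le d:\lambda'_i\le t\}\le\kappa\,\frac{t+r}r\le\frac{2\kappa}{1-u}.$$
These give $I_1\le\frac94T'\alpha$ and $I_2\le4\kappa r\beta$, where
$$\alpha=\sup_{0<u\le u_s}\frac1u\int_0^u(1-P),\qquad\beta=\int_{u_s}^1\frac{P(u)}{(1-u)^3}\,du .$$
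We will choose $u_0$ so that
$$\alpha\lesssim1/m\qquad\text{and}\qquad\beta\lesssim e^{-2q}/m.\tag{10}$$
Since $\kappa\le2D\le60qm$, this yields $I_2\lesssim qe^{-2q}r\le e^{-\rho}r=r_0$, and (9) follows.

Two estimates hold for any $u_0\le1/2$. First, for $w<u_0$, (6) and $P_0\ge0$ give
$$1-P(w)\le\frac{25u_0}{m^2(u_0-w)^2}+3w^m .$$
Consequently,
$$\frac1u\int_0^u(1-P)\le\frac{25}{m^2(u_0-u)}+3^{1-m}\le\frac{26}m\quad\text{if }0<u\le\min\Big(u_0-\frac1m,\frac13\Big).\tag{11}$$
Second, $P_0\le(20/m)^{2q-1}$ on $[3/4,1]$, and $\int_0^1(1-u^m)^3(1-u)^{-3}du\le\frac32m^2$. Since $m\ge100$ and $q\ge2$, we have $m^2(20/m)^{2q-1}\lesssim e^{-2q}/m$. Hence
$$\beta\lesssim\frac{e^{-2q}}m+\int_{u_s}^1P_0 .\tag{12}$$

#### 5.2.4 Case I: $s\le r_0$

Here $\rho=0$ and $q=2$. Take $u_0=u_s+1/m$. Then (11) gives $\alpha\le26/m$, and (6) gives
$$\int_{u_s}^1P_0\le\frac1m+\int_0^\infty\min\Big\{1,\Big(\frac5{mw}\Big)^3\Big\}dw\lesssim\frac1m .$$
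With (12), this proves (10).

#### 5.2.5 Case II: $s>r_0$

Here $u_s=1/3$. Take $u_0=1/3-15/m$. Estimate (11) applies up to $u=1/3-16/m$, which exceeds $1/6$. The remaining interval has length $16/m$, so $\alpha\le26/m+96/m$. Also,
$$\int_{u_s}^1P_0\le\int_{15/m}^\infty\Big(\frac5{mw}\Big)^{2q-1}dw\le\frac5m\,3^{2-2q}.$$
Again (10) follows from (12), and Theorem 5.1 is proved. $\square$

### 5.3 Proof of Theorem 5.2

When $n$ is much larger than $d$, we can afford test polynomials that vanish at the leading eigenvalues.

Let $L=\log n$, and let $c_0$ be a small absolute constant. If $dL>c_0n$, the claim follows from Theorem 5.1. We thus assume $dL\le c_0n$, which in particular makes $n$ large. We rescale so that $\lambda'_{d+1}=1$, and so $T'\ge1$. Since $T'\lesssim T$ by Theorem 5.1, it suffices to show that
$$T'-T\lesssim d^2L^3n^{-3}\,T'.\tag{13}$$

#### 5.3.1 Case I: $T'\le c_0n/L$

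Let $\mathcal X$ be the set of values greater than $1/2$ that occur in $\lambda$ or $\lambda'$. Its cardinality satisfies $p\le2d+4T'\le6c_0n/L$. Choose $t_0\in[1,1+n^{-3}]$ at distance at least $n^{-4}$ from $\mathcal X$, and set
$$\Omega(t)=t^{n+1-p}\prod_{x\in\mathcal X}(t-x),\qquad\psi(t)=\sum_{x\in\mathcal X,\ x>t_0}\frac{(x-t_0)\,\Omega(t)}{\Omega'(x)(t-x)}.$$
Then $\deg\psi\le n$, $\psi(0)=0$, and $\psi(x)=(x-t_0)_+$ on $\mathcal X$.

Suppose $0\le t\le1/2$ and $\operatorname{Re}\zeta=t_0$. Then $|\zeta-t_0|\le|\zeta-t|$, and $|t-x|\le3n^4|\zeta-x|$ for $x\in\mathcal X$. By the residue theorem,
$$|\psi(t)|=\frac1{2\pi}\left|\int_{\operatorname{Re}\zeta=t_0}\frac{(\zeta-t_0)\,\Omega(t)}{(t-\zeta)\,\Omega(\zeta)}\,d\zeta\right|\le(6n^4)^p\,2^{-n}\,t\le n^{-3}t,$$
provided $c_0$ is small.

Since $\sum\psi(\lambda_i)=\sum\psi(\lambda_i')$, it follows that $S_\lambda(t_0)-S_{\lambda'}(t_0)\le n^{-3}(d+2T')$. Also $\sum_{i\le d}\lambda_i'\ge S_{\lambda'}(t_0)+d$. By (3),
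$$T'-T=\sum_{i\le d}(\lambda_i-\lambda_i')\le n^{-3}(2d+2T')\le4dn^{-3}T',$$
which implies (13).

#### 5.3.2 Case II: $T'>c_0n/L$

Put
$$\delta=(C_1dL/n)^2,\qquad\ell=\delta/(2d),\qquad b=1+2\delta .$$
Here $C_1$ is a large absolute constant, and $c_0$ is chosen after it so that $\delta\le1/4$. Note that $\ell\ge n^{-2}$.

Apply Lemma 5.1 with $q=\lceil6L\rceil$, $m=\lfloor n/(8q)\rfloor$ and $u_0=1-(1+\ell/2)/b\in(0,2\delta)$. Let $\chi(t)=1-P_0(1-t/b)$. For $t\in[0,1]\cup[1+\ell,b]$, the point $u=1-t/b$ satisfies $|u-u_0|\ge\ell/3$. So the fraction in (6) is at most $15\sqrt{3\delta}/(m\ell)\lesssim1/C_1$. For large $C_1$ we obtain
$$\chi\ge1-n^{-10}\ \text{ on }[0,1],\qquad\chi\le n^{-10}\ \text{ on }[1+\ell,b].$$

Let $\Theta(t)$ be the Chebyshev polynomial of degree $m'=\lfloor n/(8d)\rfloor$, evaluated at $t/(1+\delta)$. For large $C_1$ we have $\Theta(b)\ge\frac12(1+\sqrt\delta)^{m'}\ge n^{10}$. For $x\ge b$ define $w_x=1-\Theta/\Theta(x)$. Then $|w_x-1|\le n^{-10}$ on $[0,1+\delta]$, and $0\le w_x\le1$ on $[1+\delta,b]$. Also $w_x(x)=0$ and $w_x\le0$ beyond $x$. Set
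$$W=\prod_{i:\,\lambda_i'>b}w_{\lambda_i'}^2,\qquad B(t)=W(t)\int_t^b\chi^2w_b,\qquad\psi=B(0)-B .$$
Then $\deg\psi\le2dm'+2qm+m'+1\le n$, and $B\ge0$ on all of $[0,\infty)$.

On $[0,1+\delta]$ we have $|W-1|\le n^{-9}$. Markov's inequality gives $|W'|\le2n^{-7}$ there, and thus $|\psi'-\chi^2|\le n^{-6}$. On $[1,b]$ we have $B\le3\ell/2$. Hence $B(0)=\psi(1)+B(1)\le1+2\ell\le1+\delta$. We conclude that:

- $\psi(t)\le\min\{B(0),(1+n^{-5})t\}$ for all $t\ge0$;
- $\psi(t)\ge(1-n^{-5})t$ for $0\le t\le1$;
- $\psi(\lambda_i')\ge B(0)-2\ell$ for $i\le d$.

Therefore
$$dB(0)-\delta+(1-n^{-5})T'\le\sum\psi(\lambda_i')=\sum\psi(\lambda_i)\le dB(0)+(1+n^{-5})T .$$
So $T'-T\le\delta+2n^{-5}T'$, and (13) follows from $T'>c_0n/L$. $\square$

## 6 Lower Bounds for $\Delta_{\rm sh}(n,d)$

**Theorem 6.1.** *If $n>d\ge1$, then*
$$\Delta_{\rm sh}(n,d)-1\gtrsim\frac{d^2}{n^2(n-d)}.$$

### 6.1 Proof of Theorem 6.1

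For $n>d$, let $\Delta_{\rm fin}(n,d)$ be the supremum of $T_d(\lambda')/T_d(\lambda)$ over finite spectra $\lambda\sim_n\lambda'$ with $T_d(\lambda)>0$. It is nonincreasing in $n$. By Proposition 3.1, $\Delta_{\rm sh}(n,d)\ge\Delta_{\rm fin}(n+1,d)$. We use two lemmas, proved below.

**Lemma 6.1.** *If $n>d\ge1$, then $\Delta_{\rm fin}(n+1,d+1)\ge\Delta_{\rm fin}(n,d)$. Consequently, $\Delta_{\rm fin}(n,d)$ is nondecreasing in $d<n$.*

**Lemma 6.2.** *If $n>d\ge1$, then $\Delta_{\rm fin}(n,d)-1\gtrsim d^2/n^3$.*

Let $k=n-d$. If $k>d$, the theorem follows directly from Lemma 6.2. If $k\le d$, the two lemmas give
$$\Delta_{\rm fin}(n+1,d)-1\ge\Delta_{\rm fin}(2k+1,k)-1\gtrsim1/k.\qquad\square$$

#### 6.1.1 Proof of Lemma 6.1

Pad $\lambda\sim_n\lambda'$ with zeros to a common length $M>n$. Let $F$ and $G$ be the monic polynomials with these roots, so that $\deg(F-G)\le M-n-1$.

The operator $(1+\epsilon\,d/dx)^M$ takes real-rooted polynomials of degree $M$ to polynomials with simple real roots [N]. Both this operator and translations preserve the bound on $\deg(F-G)$. After an arbitrarily small perturbation, we may thus assume that each of $F$ and $G$ has simple positive roots.

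For large $R$, consider
$$\tilde F=F-xF/R,\qquad\tilde G=G-xF/R .$$
These have degree $M+1$, the same leading coefficient, and difference $F-G$. So their roots have the same first $n+1$ symmetric functions.

The roots of $\tilde F$ are $R$ and those of $F$. As $R\to\infty$, the polynomial $\tilde G$ has $M$ real roots tending to those of $G$, and its remaining root is $R+o(1)$. Hence the values of $T_{d+1}$ for the new spectra tend to the values of $T_d$ for the old ones. $\square$

#### 6.1.2 Proof of Lemma 6.2

First let $d<1000$. As in [AOSS], take the spectra with entries $1+\cos\frac{2\pi i}{n+1}$ and $1+\cos\frac{(2i+1)\pi}{n+1}$, for $0\le i\le n$. They have the same first $n$ power sums. Their values of $T_1$ are $n-1$ and $n-\cos\frac\pi{n+1}$. The claim follows by monotonicity in $d$.

Now let $d\ge1000$. We place a rapidly oscillating packet of $O(d)$ eigenvalues near a threshold. Its low moments come only from rounding multiplicities to integers, and we cancel them by moving $2n$ background eigenvalues.

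*The packet.* Let $N=C_2n$, where $C_2\ge4$ is a large even absolute constant. Put
$$\epsilon=\pi/N,\qquad A=\lfloor d/10\rfloor,\qquad J=\lfloor A/4\rfloor\ge25 .$$
The index $j$ ranges over $\mathbb Z/2N\mathbb Z$. The Fejér kernel
$$\mathcal F(\theta)=\Big(\frac{2\sin(N\theta/4)}{N\sin(\theta/2)}\Big)^2$$
has degree less than $N/2$, with $\mathcal F(0)=1$ and $\sum_j\mathcal F(j\epsilon)=4$.

Let $\beta_j=(-1)^{j-J}A\,\mathcal F((j-J)\epsilon)$, and let $b_j$ be $\beta_j$ rounded toward zero. Put
$$\eta_j=b_j-\beta_j,\qquad\sigma_j=b_{j+1}-2b_j+b_{j-1}.$$
Then $b_J=A$, $b_{-J}\ge0$ and $\sum|b_j|\le4A$. Also $\sum\sigma_j=0$ and $\sum|\sigma_j|\le16A$. The sequence $\beta$ has no frequencies in $[-N/2,N/2]$, so for $1\le l\le n$,
$$y_l:=\sum_j\sigma_j\cos(lj\epsilon)=-4\sin^2(l\epsilon/2)\sum_j\eta_j\cos(lj\epsilon).$$

*The background.* We claim that there are angles $\varphi_i\in\big(\frac{(i-1)\pi}{2n},\frac{i\pi}{2n}\big)$, $1\le i\le2n$, such that
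$$\sum_i\cos(l\varphi_i)=y_l\qquad(1\le l\le n).\tag{14}$$
We use the classical Bernstein–Szegő construction (cf. [Sz, §2.6]).

Fix a smooth function $\omega$ equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Put $\gamma_l=8l^{-1}\sin^2(l\epsilon/2)\,\omega(l/n)$ for $l\ge1$, and $\gamma_l=0$ otherwise. For $l\ge0$ we have $\gamma_l=n\epsilon^2\Gamma(l/n)$, where $\Gamma(0)=0$, $\Gamma$ vanishes beyond 2, and $\|\Gamma\|_{C^2[0,\infty)}\lesssim1$. Hence
$$\sum_l|\gamma_l|\lesssim n^2\epsilon^2,\qquad\sum_l|\gamma_{l+1}-2\gamma_l+\gamma_{l-1}|\lesssim\epsilon^2 .$$
It follows that $|\sum_l\gamma_le^{\mathrm il\theta}|\lesssim\epsilon^2\min(n^2,\theta^{-2})$ for $|\theta|\le\pi$. The sum of this bound over any translate of the grid $\{j\epsilon\}$ is $\lesssim n\epsilon=\pi/C_2$. Since $|\eta_j|\le1$, the real polynomial
$$U(z)=\sum_{l\ge1}\gamma_l\Big(\sum_j\eta_j\cos(lj\epsilon)\Big)z^l$$
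satisfies $|U|\le1/4$ on the unit circle once $C_2$ is large. For $l\le n$, its $l$-th coefficient is $-2y_l/l$.

Let $g$ be the de la Vallée Poussin mean of $e^U$. It is a real polynomial of degree less than $2n$ with $g=e^U+O(z^{n+1})$. On the unit circle, $|g-1|\le3(e^{1/4}-1)<1$. Put $V(z)=g(z)+z^{4n}g(1/z)$. The function
$$e^{-2\mathrm in\theta}\,V(e^{\mathrm i\theta})=2\operatorname{Re}\big(e^{-2\mathrm in\theta}g(e^{\mathrm i\theta})\big)$$
alternates in sign at the multiples of $\pi/(2n)$. So the $4n$ zeros of $V$ are $e^{\pm\mathrm i\varphi_i}$, with each $\varphi_i$ in the stated interval. Comparing coefficients in $\log V=U+O(z^{n+1})$ gives (14).

*The two spectra.* Let $\varphi_i^0=(i-\frac12)\pi/(2n)$, and note that $\sum_i\cos(l\varphi_i^0)=0$ for $1\le l\le n$. We define the spectra as follows:

- $\lambda$ consists of the numbers $1+\cos\varphi_i^0$, together with $(\sigma_j)_+$ copies of each $1+\cos j\epsilon$;
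- $\lambda'$ consists of the numbers $1+\cos\varphi_i$, together with $(-\sigma_j)_+$ copies of each $1+\cos j\epsilon$.

The two lists have the same length, which is at most $2n+8A\le3n$. By (14), $\lambda\sim_n\lambda'$.

Let $t=1+\cos J\epsilon$ and $\psi(\theta)=(\cos\theta-\cos J\epsilon)_+$. The second difference of $j\mapsto\psi(j\epsilon)$ is at least $J\epsilon^2/2$ at $j=\pm J$. Elsewhere it is at most $\epsilon^2$ in absolute value. Summation by parts gives
$$\sum_j\sigma_j\,\psi(j\epsilon)\ge AJ\epsilon^2/2-4A\epsilon^2 .$$
Since $\psi$ is monotone on $[0,\pi]$, we also have $\sum_i|\psi(\varphi_i)-\psi(\varphi_i^0)|\le\psi(0)\le J^2\epsilon^2/2$. Therefore
$$S_\lambda(t)-S_{\lambda'}(t)\ge A\epsilon^2(3J/8-4)\gtrsim d^2/n^2 .$$

The number $d_0=N_\lambda(t)$ satisfies $1\le d_0\le8A+J+1\le d$. By (3),
$$T_{d_0}(\lambda')-T_{d_0}(\lambda)\ge S_\lambda(t)-S_{\lambda'}(t),$$
while $0<T_{d_0}(\lambda)\le6n$. Hence $\Delta_{\rm fin}(n,d_0)-1\gtrsim d^2/n^3$, and monotonicity in $d$ completes the proof. $\square$

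## 7 Discussion

### 7.1 The Number of Vertices

Consider the least $n$ for which the volumes determine $e_2^2(\mu,d)$ within a factor $1+\varepsilon$ for all $\mu$. By (2), $n-d$ is of order $1/\varepsilon$ when $1/d\le\varepsilon\le1$. For $\varepsilon<1/d$ it is of order $(d^2/\varepsilon)^{1/3}$, up to a logarithmic factor. The same is true if the whole law of the shape is given.

### 7.2 Low-Rank Approximation

Theorem 5.1 also applies to an arbitrary matrix $A$, through the spectrum of $A^*A$. The traces of $(A^*A)^j$ for $j\le d+k$ determine the squared Frobenius distance from $A$ to the matrices of rank at most $d$ within a factor $1+C/k$. The size and the condition number of $A$ play no role.

### 7.3 Open Directions

We have not closed the logarithmic gap in (2) when $n/d$ is large, nor found the best constant for $n=d+1$. Our function $\Psi$ is defined by an extremal problem, and a simple formula achieving an absolute constant would be of interest. By Proposition 4.1, it cannot be a quotient of two averages on $H^{d+2}$. Finally, our results concern exact averages. They do not address the number of samples needed to estimate these averages well enough.
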